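# Reinforcement Learning for Real-Time Specifications on Continuous-Time MDPs: Possible for Deterministic Timed Automata, Impossible for MITL

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time Markov decision processes (CTMDPs) are used when timing matters. Yet the convergence guarantees for reinforcement learning (RL) of omega-regular specifications concern automata without clocks, which cannot express a deadline. We ask whether optimal schedules for dense-time specifications can be learned in the limit, and obtain opposite answers for the two standard formalisms.

1. For every *deterministic timed parity automaton*, with any number of clocks, and all finite sets of states and actions, there is an algorithm whose schedules converge almost surely to the optimal satisfaction probability in every CTMDP on these sets. It knows neither the transition graph nor any bound on the rates.
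2. For one fixed formula of *metric interval temporal logic* (MITL), no learner converges, whatever its computational power. This holds even when a single probability is unknown: the optimum is $1$ if that probability is irrational and $1/2$ otherwise.

The first result rests on a structural theorem. Under a deterministic timed automaton, whether risk can be made negligible relative to progress does not depend on the rates. In particular, whether the optimal satisfaction probability is $1$ depends only on the transition graph.

## 1 Introduction

Specification-guided RL lets a designer state an objective in logic and leaves it to a learner to find a schedule that meets it. For omega-regular objectives on finite MDPs this program has largely succeeded. Hahn et al. (2019) translate such objectives into rewards, and Le et al. (2024) show that optimal schedules can be learned in the limit without prior knowledge of the transition probabilities. Uniform finite-sample guarantees are impossible (Alur et al. 2022; Yang, Littman, and Carbin 2022), so convergence in the limit is the natural goal. *This paper settles whether that goal can be met on CTMDPs for timed automata and for MITL.*

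**Need for Clocks.** Falah, Guha, and Trivedi (2023) brought omega-regular RL to CTMDPs and named temporal constraints and residence-time requirements as a direction for further work. Their automata have no clocks. The satisfaction probability therefore depends only on the embedded discrete-time MDP, and a requirement such as "answer every request within five seconds" cannot be stated. The usual languages for such requirements are timed automata (Alur and Dill 1994) and MITL (Alur, Feder, and Henzinger 1996).

**Learning with Timed Objectives.** Wang et al. (2026) learn MITL objectives over discrete time. Roy et al. (2025) prove convergence for timed reward machines, where the return is discounted and the agent chooses the delays. Closest to our setting, Bozkurt, Zhang, and Motai (2026) seek to maximize the probability of a real-time formula in an unknown semi-Markov process. Their guarantee is one-sided: a policy with return $1$ satisfies the formula almost surely. We know of no earlier proof of convergence to the optimal probability for infinite-horizon timed specifications under random dense-time delays.

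**Timed Automata with Random Delays.** For known models, Chen et al. (2011) verify continuous-time Markov chains against deterministic timed automata, and Brázdil et al. (2010) solve almost-sure reachability in the presence of control. Almost-sure analysis does not determine optimal values, because probability $1$ may be approachable without being attainable. Bertrand, Brihaye, and Genest (2014) study this phenomenon in the related model of decision stochastic timed automata. For reachability with *one clock*, they show that value $1$ is decidable and independent of the precise distributions. We prove such independence for CTMDPs with any number of clocks and parity objectives.

**Contributions.**

1. We prove a rate-independence theorem for CTMDPs observed by deterministic timed automata (Theorem 3 and Corollary 6).
2. We use it to construct a convergent learner for every deterministic timed parity objective (Theorem 7).
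3. We prove that no convergent learner exists for MITL, and hence none for nondeterministic timed Büchi automata (Theorem 8).

These results concern what can be learned, and we make no claim of efficiency. The learner has one integer parameter, which must exceed a threshold. The threshold is independent of the unknown graph and rates, but we do not know how to compute it. The parameter can be dropped when the optimum is $1$. The longer proofs are in the appendices.

## 2 Almost-Sure Vs. Limit-Sure Satisfaction

One clock is enough to defeat the usual approach of learning a stationary schedule on a product.

**Example 1 (A narrowing window).** A server cycles through three states, leaving each at rate $1$. The first transition is a request, and the second makes a job ready. The server then either *launches* or *skips* the job, which ends with the third transition. The objective is to launch infinitely often. Every launched job must start less than one time unit after its request and end more than one time unit after it.

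A launch at time $x<1$ after the request fails with probability $1-e^{-(1-x)}$, which lies in $(0,1-x]$. If the $n$-th launch waits for a cycle with $0<1-x<\varepsilon 2^{-n}$, the objective holds with probability at least $1-\varepsilon$. So the optimal probability is $1$, and it is not attained.

A schedule that decides from $x$ alone repeats the same experiment in every cycle. It either never launches or eventually fails, so its satisfaction probability is $0$. No choice of rewards or discount factor can help a learner that returns such a schedule.

A learner must therefore recognize where risk can be made negligible relative to progress. If this property depended delicately on the rates, samples might never reveal it. That is exactly what happens for MITL, and what we rule out for deterministic timed automata.

## 3 Preliminaries

**Continuous-Time MDPs.** A CTMDP is a tuple $\mathcal M=(S,s_0,\mathsf{Act},R)$ with finite sets of states and actions and rates $R:S\times\mathsf{Act}\times S\to\mathbb R_{\ge0}$. We assume $\lambda(s,a)=\sum_{s'}R(s,a,s')>0$. Action $a$ leads from $s$ to $s'$ after delay $d$ with density $R(s,a,s')e^{-\lambda(s,a)d}$.

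The *support* of $\mathcal M$ is the set $E$ of triples with positive rate. We write $\Theta_j(E)$ for the compact set of CTMDPs with support $E$ whose positive rates lie in $[1/j,j]$. A known labelling of the triples turns each run into a timed word, with one letter and one time stamp per transition.

**Schedules.** A schedule is a measurable map from finite timed histories to distributions over actions. It is consulted whenever a state is entered. A deterministic schedule is *simple* if, for some integer $n$, it plays a fixed action after $n$ steps and until then sees delays only rounded down to multiples of $1/n$ and capped at $n$. Simple schedules can be enumerated.

**Lemma 1.** *For every deterministic schedule, horizon $t$, integer $j$ and $\varepsilon>0$, some simple schedule agrees with it for $t$ steps with probability at least $1-\varepsilon$ in every CTMDP of $\Theta_j(E)$.*

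*Proof.* All the laws of histories of length at most $t$ are bounded above by one finite measure. In that measure, the set of histories on which a given action is chosen can be approximated by a union of grid cells. ∎

**Reinforcement Learning.** In each interaction, a *learner* either restarts the CTMDP or plays an action and observes the delay and the successor. After the $n$-th interaction it outputs a schedule $\sigma_n$.

We also use Lévy's conditional Borel–Cantelli lemma: for adapted events $A_n$, almost surely, infinitely many occur if and only if $\sum_n\Pr(A_n\mid\mathcal F_{n-1})=\infty$.

## 4 Problem Statement

**Real-Time Objectives.** A *deterministic timed parity automaton* (DTA) has finitely many locations and clocks. Its transitions compare clocks with integers and may reset clocks. Exactly one transition is enabled for each location, letter and clock valuation. Locations carry priorities, and a word is accepted if the largest priority seen infinitely often is even.

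From MITL we need only LTL extended by $\varphi\,\mathsf U_{<1}\psi$. This holds at position $i$ if $\psi$ holds at some $l\ge i$ with $t_l-t_i<1$ and $\varphi$ holds at $i,\dots,l-1$.

For either kind of objective, $\mathsf{PSem}^{\mathcal M}(\sigma)$ is the probability that it holds under $\sigma$, and $\mathsf{PSem}^{\mathcal M}$ is the supremum over all schedules.

**Problem 2 (Learning in the Limit).** *Given $S$, $\mathsf{Act}$, the labelling and an objective, find a learner such that $\mathsf{PSem}^{\mathcal M}(\sigma_n)\to\mathsf{PSem}^{\mathcal M}$ almost surely in every CTMDP $\mathcal M$ on these states and actions.*

**Product Construction.** Fix a DTA whose constants are at most $b\ge1$. Add a clock that is reset at every step, and let $k$ be the number of clocks. A clock is *live* if its value is below $b$ and *dead* otherwise. A *configuration* consists of a state, a location and the values of the live clocks.

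A step is *long* if its delay is at least $b$, and *short* otherwise. After a long step each clock is zero or dead. We call the finitely many configurations with this property *anchors*; the initial configuration is one. Long steps almost surely cut a run into finite *blocks*, each ending with its only long step. This use of long delays is familiar from stochastic timed automata (Bertrand et al. 2014).

We let the location record the largest priority seen in the current block. Acceptance is then a parity condition on the anchors at which blocks end.

**Domination.** Let $r$ be an anchor and let $\Gamma,B$ be disjoint sets of anchors. Write $\Pr_r^\sigma(\Gamma)$ for the probability that a block started at $r$ under $\sigma$ ends in $\Gamma$. We say that $\Gamma$ *dominates* $B$ at $r$ if for every $K$ some schedule satisfies

$$\Pr\nolimits_r^\sigma(\Gamma)>K\,\Pr\nolimits_r^\sigma(B).\tag{1}$$

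**Theorem 3 (Rate Independence).** *Suppose that $\Gamma$ dominates $B$ at $r$ in some CTMDP with support $E$. Then, for all $j$ and $K$, a single simple schedule satisfies (1) in every CTMDP of $\Theta_j(E)$.*

A change of measure does not prove this. Changing the rates can multiply the probability of an $n$-step path by a factor exponential in $n$, and we have no bound on $n$ as $K$ grows. The proof, in Appendix A, recovers this loss along the way. In each bounded window of a path, we either widen a very small interval between two event times, taken modulo $1$, or delete a rapid succession of events. Both operations make progress more likely and raise the relative risk only by a bounded factor.

The schedule in Theorem 3 can be found by search. Block lengths have uniformly geometric tails, so for a simple schedule both sides of (1) are computable functions of the rates. The minimum of their difference over $\Theta_j(E)$ is thus computable. The search also yields a positive lower bound on $\Pr_r^\sigma(\Gamma)$.

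## 5 RL for Deterministic Timed Automata

We reduce the objective to reaching a set of anchors that depends only on the support. End components are replaced by sets in which the run can stay with arbitrarily small total risk, in the manner of limit-sure winning in concurrent games (de Alfaro and Henzinger 2000).

**Reduction to Reachability.** Let $W,Z$ be sets of anchors, and let $B$ be the complement of $W\cup Z$. We say that $W$ *funnels into* $Z$ if $W$ can be listed as $r_1,\dots,r_m$ so that $Z\cup\{r_1,\dots,r_{i-1}\}$ dominates $B$ at $r_i$ for each $i$. By Theorem 3, this depends only on $E$.

**Lemma 4.**

*(a) Given such a listing, $j$ and $\varepsilon>0$, one can compute a schedule that, from each anchor of $W$ and throughout $\Theta_j(E)$, ends a block in $Z$ before ending one in $B$ with probability at least $1-\varepsilon$.*

*(b) If $W$ does not funnel into $Z$, then for each CTMDP with support $E$ there are a nonempty $W'\subseteq W$ and a constant $K$ such that $\Pr_r^\sigma(Z\cup(W\setminus W'))\le K\Pr_r^\sigma(B)$ for all $r\in W'$ and all $\sigma$.*

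Call $W$ *winning* if its largest priority is even and $W$ funnels into $\{w\}$ for some $w\in W$ of that priority. Let $\mathsf{Win}(E)$ be the union of the winning sets.

**Lemma 5.** *Given a winning set with its listing, $j$ and $\varepsilon>0$, one can compute a schedule that, from each anchor of the set and throughout $\Theta_j(E)$, satisfies the objective with probability at least $1-\varepsilon$. Conversely, under every schedule, almost every accepted run ends a block in $\mathsf{Win}(E)$. Hence*

$$\mathsf{PSem}^{\mathcal M}=\sup_\sigma\Pr\nolimits^\sigma(\text{some block ends in }\mathsf{Win}(E)).$$

**Corollary 6.** *For a DTA objective, whether $\mathsf{PSem}^{\mathcal M}=1$ depends only on the support of $\mathcal M$.*

These three statements are proved in Appendix B.

**The Case of Unknown CTMDP.** The learner has an integer parameter $K$ and works in stages. It keeps its previous output until a stage is complete. Stage $n$ is as follows.

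1. Run an episode of $n$ uniformly random actions. Let $E_n$ consist of all transitions seen so far, with a self-loop for each state–action pair not yet tried.
2. Consider the known CTMDP with support $E_n$ and all positive rates equal to $1$. For each triple $(r,\Gamma,B)$, run $n$ steps of the search for a simple schedule satisfying (1) there. Treat the successful triples as dominations, and let $\mathsf{Win}_n$ be the union of the resulting winning sets.
3. Give an episode reward $1$ if one of its blocks ends in $\mathsf{Win}_n$, and reward $0$ otherwise. For each of the first $n$ pairs of a simple schedule and an episode length, run $n^3$ fresh episodes. Select a pair with the best average reward.
4. Output the schedule that follows the selected one until a block ends in $\mathsf{Win}_n$, and then follows Lemma 5 with $j=n$ and $\varepsilon=1/n$.

The learner never estimates a rate.

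**Theorem 7.** *There is a threshold $K_0$, depending only on the DTA, $S$, $\mathsf{Act}$ and the labelling, such that for all $K\ge K_0$ and every CTMDP $\mathcal M$ on $S$ and $\mathsf{Act}$, this learner satisfies $\mathsf{PSem}^{\mathcal M}(\sigma_n)\to\mathsf{PSem}^{\mathcal M}$ almost surely.*

*Proof.* There are finitely many tuples $(E,r,\Gamma,B)$. For each tuple where domination fails, (1) has no solution in the unit-rate CTMDP once $K$ is large. Choose $K_0$ large enough for all of them. For $K\ge K_0$, Theorem 3 shows that the search in step 2 eventually succeeds exactly on the dominations. In particular, step 4 is well defined.

Almost surely every reachable transition is eventually seen. Transitions from unreachable states are irrelevant, and we may take them to be self-loops. Thus, for all large $n$, we have $E_n=E$, $\mathsf{Win}_n=\mathsf{Win}(E)$ and $\mathcal M\in\Theta_n(E)$.

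By Hoeffding's inequality, some average in step 3 errs by more than $1/n$ with probability at most $2ne^{-2n}$. Almost surely this happens only finitely often. Let $p_i$ be the expected reward of the $i$-th pair for the target $\mathsf{Win}(E)$. The output of each late stage $n$ satisfies the objective with probability at least

$$(1-1/n)\big(\max_{i\le n}p_i-2/n\big).$$

Deterministic finite-horizon schedules approximate the supremum in Lemma 5. Hence $\sup_i p_i=\mathsf{PSem}^{\mathcal M}$ by Lemma 1. ∎

**Removing the Parameter.** Suppose that $\mathsf{PSem}^{\mathcal M}=1$. Perform steps 2 and 3 for all $K\le n$, and use the largest $K$ whose best average is at least $1-1/K$. Every fixed $K\ge K_0$ eventually passes this test, so the chosen values $K_n$ tend to infinity. From some stage on, the output is well defined and has satisfaction probability at least $(1-1/n)(1-1/K_n-1/n)$.

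If the learner need not be computable, no parameter is needed for any optimum: it can use $\mathsf{Win}(E_n)$ in step 2.

## 6 Impossibility of RL for MITL

**Theorem 8.** *There are an MITL formula and four-state CTMDPs $\mathcal M_p$, $0<p<1$, with a common support and rates affine in $p$, such that*

$$\mathsf{PSem}^{\mathcal M_p}=\begin{cases}1&\text{if $p$ is irrational,}\\ 1/2&\text{if $p$ is rational.}\end{cases}$$

*No learner, computable or not, achieves $\mathsf{PSem}^{\mathcal M_p}(\sigma_n)\to\mathsf{PSem}^{\mathcal M_p}$ in probability for every $p$.*

MITL formulas translate into nondeterministic timed Büchi automata (Alur, Feder, and Henzinger 1996; Brihaye et al. 2017 for timed words), so the theorem holds for those automata too.

The construction draws on two earlier ideas. Undecidability proofs for real-time synthesis store a queue in the last time unit and enforce its use by spot checks (Bouyer, Bozzelli, and Chevalier 2006; Doyen et al. 2009). Testing whether a coin's bias is rational was studied by Cover (1973), and the topological obstruction to such tests by Dembo and Peres (1994).

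**The Environment.** Whatever the action, events occur at rate $1$. The state entered at event $i$ consists of a *coin* $z_i$, equal to $1$ with probability $p$, and a fair *audit bit* $c_i$. All coins, audit bits and delays are independent. Labels show states and actions.

The first action chooses between *settle* and *play*. After *settle*, the formula only requires the first audit bit to be $1$. After *play*, the run is divided into rounds.

**Rounds.** Number the events of a round $0,1,2,\dots$. The action taken after event $i$ lists a *report*, a *commit bit* and one move of a fixed finite transducer, the *referee*. The referee reads the report, the commit bit and $z_i$. It writes a symbol and may issue a verdict: *accept*, *reject* or *void*.

The round ends at $i$ if there is a verdict or if $c_{i+1}=1$. In the latter case the report at $i$ is *audited*. The next event starts a new round with a restarted referee.

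An event $l<i$ of the round *expires at $i$* if $t_{i-1}<t_l+1\le t_i$. The true report is *none* if no event expires, *many* if several do, and otherwise the symbol written at the expiring event.

**The Referee.** It writes a marked blank at event $0$ and plain blanks until the first event $n$ whose report is not *none*. It declares the round void if the commit bit at $n$ is $0$, or if any report from $n$ on is *none* or *many*.

As long as reports are true and the round continues, the referee reads at each event $i\ge n$ the symbol written at $i-n$. It therefore sweeps a circular tape of $n$ cells with a marked origin. During events $2n,\dots,3n-1$ it copies the coins to the tape. It then rejects if their mean is within $n^{-1/3}$ of a fraction with denominator at most $n^{1/8}$, and accepts otherwise.

This test runs in linear space, so a sweeping finite transducer can perform it. Using a counter on a separate track, we make the number of steps depend only on $n$.

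**The Formula.** After *play*, the formula requires that:

1. the actions follow the referee's transition table;
2. every audited report is true;
3. no round rejects, and infinitely many rounds accept.

Let $\mathit{end}$ express that the current event ends its round. The formula

$$\psi=\big(\neg\mathit{end}\ \mathsf U_{<1}(\neg\mathit{end}\wedge\mathsf X\,\mathit{end})\big)\wedge\neg\big(\neg\mathit{end}\ \mathsf U_{<1}\,\mathit{end}\big)$$

holds exactly at the events that expire at the last event of their round. Only last events are audited. Conditions 1–3 are thus first-order properties of the sequence of labels and truth values of $\psi$. Every first-order property of infinite words is expressible in LTL (Gabbay et al. 1980), and substituting $\psi$ gives an MITL formula. Appendix C completes the proof of Theorem 8.

## 7 Conclusion

On unknown CTMDPs, optimal satisfaction can be learned in the limit for deterministic timed parity automata, but not for MITL or nondeterministic timed automata. The difference lies in whether the possibility of making risk negligible depends on the rates. We leave open whether $K_0$ is computable, whether domination is decidable with several clocks, and the timed version of the expectation semantics of Falah, Guha, and Trivedi (2023).

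# Appendix

## A Rate Independence

We prove Theorem 3. Fix $E,r,\Gamma,B$ and a CTMDP $\mathcal M^\circ$ in which $\Gamma$ dominates $B$ at $r$. Enlarging $j$, we may assume $\mathcal M^\circ\in\Theta_j(E)$.

Everything takes place in one block, and a long step leads to a *terminal* copy of its anchor. We ignore the null event that two event times differ by an integer. Constants $C,C_1\ge1$ depend only on the DTA, the labelling, $S$, $\mathsf{Act}$ and $j$, and $C$ may change from line to line.

### A.1 Regions and Marks

The *phase* of a time is its class in the circle $\mathbb R/\mathbb Z$. The *points* of a configuration $x$ are the phases of the last resets of its live clocks. They include the current phase and cut the circle into at most $k$ *gaps*. Let $\eta(x)$ be the smallest gap length. The *region* of $x$ records the state, the location, the live clocks, their integer parts and the cyclic order of their phases, including coincidences.

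An *edge* consists of a region, an action, a successor state allowed by $E$ and a description of the delay. This description is either "long", or the integer part of the delay together with the gap containing the new phase. An edge determines the resets and the next region. Let $\nu$ be the number of edges.

For an edge sequence $w$ and $f\ge0$, let $T_wf(x)$ be the Lebesgue integral of $f(\text{last configuration})$ over the times of the short steps of paths from $x$ along $w$. Let $T_a$ be the sum of $T_e$ over edges with action $a$, and let $P_a$ be the one-step expectation under $a$.

There is $c\in(0,1]$ such that, throughout $\Theta_j(E)$, densities of short edges and probabilities of long edges lie in $[c,C]$. Hence $cT_a\le P_a\le CT_a$.

A block has at most $1/c$ steps in expectation after any history, and each new phase has bounded conditional density. Induction on $n$ therefore gives, for every schedule and $f\ge0$,

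$$\mathbb E\sum_{i_1<\dots<i_n}f(\phi_{i_1},\dots,\phi_{i_n})\le C^n\int f,\tag{2}$$

where the sum is over short steps and $\phi_i$ is the phase of step $i$.

We sometimes fix up to $2k$ numbered *marks* on the circle, including the points of the starting configuration. They cut the circle into *arcs*. A *marked region* also records the cyclic order of points and marks together. A *marked edge* also specifies where the new phase lies: in an interval between consecutive points and marks, or on an unoccupied mark. It determines the next marked region. Fix an integer $N$ greater than $k+1$ times the number of marked regions, terminal ones included.

We use the following *middle-third rule*. Suppose each new phase is put on a mark or in the middle third of its interval. Then, during the first $N$ steps, the middle third of each interval has at least $3^{-N}$ times the length of its arc.

### A.2 A Rate-Free Measure of Risk

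**Lemma 9.** *There is a function $\rho(x,a)\ge0$, independent of the rates and semialgebraic on each region, with the following properties throughout $\Theta_j(E)$.*

*(a) On each region, either $\rho(\cdot,a)=0$ or $\rho(\cdot,a)\ge\eta^N$. If $x,x'$ share a region and each gap of $x'$ is at most $H\ge1$ times the corresponding gap of $x$, then $\rho(x',a)\le H^N\rho(x,a)$.*

*(b) Every schedule satisfies $\mathbb E\sum_i\rho(X_i,a_i)\le C\Pr(B)$, where $X_i$ and $a_i$ are its configurations and actions.*

*(c) There is a deterministic schedule from $x$, independent of the rates and starting with $a$, for which $\Pr(B)\le C\rho(x,a)$.*

We call the schedule in (c) the *retreat* from $(x,a)$. An action or edge is *safe* in a region where its $\rho$ vanishes, and *risky* otherwise.

*Proof.* Mark the points of $x$, and use only marked edges whose new phase is not on a mark. Give such an edge $e$ the weight $\lambda_e\in(0,1]$ equal to the length of the arc containing its phase, or $1$ if it is long. Write $z_e$ for its target.

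On terminal marked regions let $v_n$ be the indicator of $B$. Elsewhere put $v_0=0$ and

$$v_{n+1}(z)=\min_a\ \max_{e\text{ from }z\text{ with action }a}\lambda_e\,v_n(z_e).$$

These values increase to a limit $v$. Each reaches its limit after finitely many steps, since only finitely many products of weights exceed a given positive number.

In fact $v_{N-1}=v$. Suppose that $Y=\{z:v_n(z)<v(z)\}$ is nonempty. Choose $z\in Y$ with $v(z)$ largest and, subject to that, with the least $t$ such that $v_t(z)=v(z)$. Each action has an edge with $\lambda_ev_{t-1}(z_e)\ge v(z)$. By the choice of $z$, this forces $z_e\notin Y$. Thus $v_{n+1}(z)=v(z)$, so $Y$ shrinks at every iteration.

Define $\rho(x,a)=\max_e\lambda_ev(z_e)$ over the edges from $x$ with action $a$. It is built by minima and maxima from zero and monomials of degree at most $N$ in the gaps. This gives (a).

Against any schedule, follow maximizing edges and apply the middle-third rule. After playing $a$ at $x$, the block ends in $B$ within $N$ steps with probability at least $(c3^{-N})^N\rho(x,a)$. Summing over all steps counts each run ending in $B$ at most $N$ times. This gives (b).

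For (c), play $a$ and then actions that attain the minimum for $v$. Every path to $B$ consistent with this rule has weight product at most $\rho(x,a)$. Given a run ending in $B$, keep its first marked edge and erase loops from the rest. The result is a consistent path of at most $N$ edges, and there are boundedly many of these. By (2), a given one occurs as a subsequence with probability at most $C^N$ times its weight product. ∎

### A.3 Shortening Safe Paths

**Lemma 10.** *Suppose that a schedule from $x$ uses only safe actions before a stopping time $\tau$. Then, for all $f\ge0$,*

$$\mathbb E f(X_\tau)\le C\sum_wT_wf(x),$$

*where $w$ ranges over the sequences of at most $N$ safe edges.*

*Proof.* Given a run, list the points of $X_\tau$ created after the start as $y=(y_1,\dots,y_m)$, in order of creation. The list is empty if $X_\tau$ is terminal. Mark these points and those of $x$.

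The run gives a path whose vertices consist of a marked region and the number of points of $y$ created so far. Erase its loops. The resulting path $\omega$ has at most $N$ edges, all safe, and retains the steps that create $y$. Its last vertex and $y$ determine $X_\tau$, say $X_\tau=\xi_\omega(y)$. There are boundedly many possible $\omega$.

Fix $\omega$. Let $\Pi(y)$ be the product of the lengths of the arcs used by its other short steps. By (2), the runs that reduce to $\omega$ contribute at most

$$C^N\int f(\xi_\omega(y))\,\Pi(y)\,dy$$

to $\mathbb Ef(X_\tau)$, where $y$ ranges over the tuples with the cyclic order prescribed by $\omega$.

For each such $y$, the middle-third rule realizes $\omega$ with a volume of at least $3^{-N^2}\Pi(y)$ for the other phases. The integral is therefore at most $3^{N^2}T_wf(x)$, where $w$ is the edge sequence underlying $\omega$. ∎

### A.4 Two Value Functions

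All the functions below equal the indicator of $\Gamma$ on terminal configurations. At index $0$ they vanish elsewhere. A maximum over the empty set is $0$.

**The pessimistic value.** Fix $K$ and define

$$h_{t+1}(x)=\max_a\big(cT_ah_t(x)-K\rho(x,a)\big)^+,\qquad h=\sup_th_t\le1.$$

Our goal is to show $h(r)>0$. Monotone convergence gives $cT_ah\le h+K\rho(\cdot,a)$.

Consider paths $X_0=x,X_1,\dots,X_m$ along a fixed edge sequence, and write $\rho_i=\rho(X_i,a_i)$. A *weighting* is a sequence $1\ge u_0\ge\dots\ge u_m\ge0$, where $u_i$ is a function of the first $i$ event times. Multiply the last inequality at $X_i$ by $c^iu_i$, integrate and telescope. This gives

$$h(x)\ge c^m\int u_m\,h(X_m)-K\sum_{i<m}\int u_i\,\rho_i.\tag{3}$$

Each integral is over prefixes of the indicated length.

**The value in $\mathcal M^\circ$.** Let $K'$ be a large constant, chosen in Section A.6. With $P_a$ taken in $\mathcal M^\circ$, put

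$$G_{t+1}(x)=\max\{P_aG_t(x):\ P_aG_t(x)\ge K'\rho(x,a)\}.$$

Let $F_{t+1}(x)$ be the same maximum over risky actions only. Both sequences are nondecreasing and bounded by $1$.

By induction on $t$, every schedule from $x$ satisfies

$$\Pr(\Gamma\text{ within }t\text{ steps})-K'\,\mathbb E\sum_{i<t}\rho(X_i,a_i)\le G_t(x).$$

Domination and Lemma 9(b) thus give $G_t(r)>0$ for some $t$, whatever $K'$ is.

Unfold $G_t$ along maximizing actions for as long as they are safe, and apply Lemma 10. We obtain

$$G_t\le C\sum_{w\text{ safe},\ |w|\le N}T_wF_t.\tag{4}$$

A *leap* is a risky edge followed by at most $N$ safe edges. If $x$ is not terminal and $F_t(x)>0$, fix a risky action $a$ attaining $F_t(x)$. By (4),

$$K'\rho(x,a)\le F_t(x)\le C_1Z_t(x),\qquad Z_t(x)=\sum_wT_wF_{t-1}(x),\tag{5}$$

where $w$ ranges over the leaps starting with $a$.

We shall prove $F_t\le Dh$ for a constant $D$ independent of $t$. The next section supplies the geometry.

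### A.5 Stretching and Compressing

Let $\ell\ge1$ and $\mu\ge2$ be integers, to be chosen later. Set

$$n=(k+1)8^\nu\ell+k,\qquad g=bn+N+1,\qquad L=(2N(k+1)+1)\,g,$$

$$\Lambda=k+(N+1)L,\qquad H=\mu\Lambda.$$

Note that $L$ and $\Lambda$ are $O(\ell)$ and do not depend on $\mu$.

A *window* from $x$ is a path of $L$ leaps, or fewer if it terminates earlier. Write $e_1,\dots,e_m$ for its edges, $0=t_0<t_1<\cdots$ for its times, and $d_i=t_i-t_{i-1}$. For a short step $i$, let $\delta_i$ be the distance from its phase to the nearest point of $x$ or phase of an earlier step.

A window is *typical* if, whenever $e_{i+1}$ is risky,

- $\eta(X_i)\le K'^{-1/N}$, and
- fewer than $2N$ short steps $l>i$ have $\delta_l\le\sqrt{\eta(X_i)}$.

A *stretch* is a map on the times of the form

$$t_i\mapsto t_i+(\mu-1)(t_{\min U}-\tau-\iota)\qquad(i\in U),$$

leaving the other times fixed. Here $U$ is a nonempty set of steps and $\iota$ is an integer with $|\iota|\le b\Lambda+1$. The time $\tau$ is either $t_v$ for some $v<\min U$, or the last reset time of a clock live in $x$. A stretch is affine and triangular. Its Jacobian is $\mu$ on whole windows, and $1$ or $\mu$ on prefixes. The number of stretches has a bound $\Sigma$ independent of $\mu$ and $x$.

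A window is *stretchable* if some stretch maps it to a path with the same edges and last configuration whose risks satisfy $\rho'_i\le H^N\rho_i$ for all $i$.

A window is *compressible at $(i,i')$* if the following hold.

- We have $i'-i\ge\ell$ and $t_{i'}-t_{i-1}<1$.
- The path with times $t_1,\dots,t_{i-1},t_{i'},\dots,t_m$ follows $e_1\cdots e_i\,e_{i'+1}\cdots e_m$ and ends in $X_m$.
- For $i'\le l<m$, the risk $\rho'_l$ of that path at time $t_l$ is at most $H^N(\rho_0+\dots+\rho_l)$.

**Lemma 11.** *If $K'^{1/(2N)}>\Lambda H^\Lambda$, then every typical window that does not terminate is stretchable or compressible.*

*Proof.* **Case 1: some $n$ consecutive steps last less than one time unit.**

During these steps each clock reaches a positive integer at most once. So there are $8^\nu\ell$ consecutive steps during which no live clock does. Cut them into eight equal parts. If some part misses an edge that occurs in the whole, pass to that part and repeat. This can happen at most $\nu-1$ times. We obtain consecutive parts $J_0,\dots,J_7$, each of at least $\ell$ steps and all using the same set of edges.

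Each clock is either *busy*, meaning reset in every part, or *frozen*, meaning reset in none. After $J_0$, changing event times while keeping their order and the end of $J_7$ does not change the edges. Indeed, no busy clock can reach $1$, and no live frozen clock can reach an integer.

After $J_0$, each gap is of one of the following kinds:

1. between two frozen points, with constant length;
2. between two successive busy points, with length a sum of delays;
3. from a frozen point to the oldest busy point;
4. from the current phase to a frozen point;
5. from the current phase around to the oldest busy point, if no frozen clock is live.

With the total duration of the eight parts fixed, each length is a nonnegative constant plus a sum of some of their delays.

Suppose that $d_{i'}>\mu d_i$ for some $i<i'$ in $J_1\cup\dots\cup J_6$. Add $(\mu-1)d_i$ to $t_i,\dots,t_{i'-1}$. This is a stretch. It multiplies $d_i$ by $\mu$ and shortens $d_{i'}$, keeping it positive. No gap grows by more than a factor $\mu$, and $J_7$ restores the configuration. By Lemma 9(a), the window is stretchable.

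Otherwise $d_{i'}\le\mu d_i$ for all such pairs. Now let $i$ be the last step of $J_3$, and choose $i'+1\in J_5$ with $e_{i'+1}=e_{i+1}$. Then $i'-i\ge\ell$, and $X_i$ and $X_{i'}$ share a region. Postpone step $i$ to time $t_{i'}$ and delete steps $i+1,\dots,i'$. The new path follows the required edges, and from the end of $J_6$ it agrees with the old one.

Consider its configuration $X'_l$ at a time $t_l$, with $l\ge i'$, before the end of $J_6$. Choose $l^\circ+1\in J_2$ with $e_{l^\circ+1}=e_{l+1}$. The busy clocks were last reset in $J_1\cup J_2$ for $X_{l^\circ}$, and after $J_2$ for $X'_l$. Let $d$ be the first delay of $J_1$, and let $\Delta\le Hd$ be the duration of $J_1\cup\dots\cup J_6$. We compare corresponding gaps.

- Gaps of kinds 1 and 4 are no longer in $X'_l$ than in $X_{l^\circ}$.
- A gap of kind 2 contains a delay of $J_1\cup J_2$ in $X_{l^\circ}$. In $X'_l$ it is at most the duration of $J_3\cup\dots\cup J_6$, which is at most $H$ times that delay.
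- A gap of kind 3 or 5 is at least $\gamma+d$ in $X_{l^\circ}$ and at most $\gamma+\Delta$ in $X'_l$, for some $\gamma\ge0$. For kind 3, $\gamma$ is the length of the arc from the frozen point to the phase at the start of $J_1$. For kind 5, $\gamma=1-\Delta$.

Hence $\rho'_l\le H^N\rho_{l^\circ}$, and the window is compressible.

**Case 2: any $n$ consecutive steps last at least one time unit.**

Cut the first $L$ steps into groups of $g$ steps. The *scale* of a group is its least $\delta_i$. After the first $bn$ steps of a group, all live clocks have been reset within the group. One of the next $N+1$ edges is risky, say the edge from $X_i$. Then $\eta(X_i)<1/2$ is the distance between two phases of the group. So the group's scale $\theta$ satisfies

$$\theta\le\eta(X_i)\le K'^{-1/N}.$$

By typicality, one of the next $2N$ groups has scale greater than $\sqrt\theta$. Starting from the first group, we can thus select $k+2$ groups, in temporal order, whose scales satisfy

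$$\theta_{p+1}>\Lambda H^\Lambda\theta_p\qquad(1\le p\le k+1).$$

Take the points of $x$ and all phases up to the end of the last selected group. They cut the circle into at most $\Lambda$ *spacings*. Call the length $\lambda$ of a spacing *isolated* if no spacing has length in $(\lambda,H\lambda)$.

Since $\theta_p$ is the distance between two of these points, some spacing has length in $[\theta_p/\Lambda,\theta_p]$. As long as this length is not isolated, replace it by a larger one within a factor $H$. We reach an isolated length in $[\theta_p/\Lambda,\theta_{p+1}/\Lambda)$. This gives $k+1$ distinct isolated lengths below $\theta_{k+2}/\Lambda$, any two of which differ by a factor of at least $H>\Lambda$. As $x$ has at most $k$ gaps, one of these lengths $\lambda$ has the property that no gap of $x$ has length in $[\lambda,\Lambda\lambda]$.

Take a spacing $I$ of length $\lambda$. Its *cluster* is the maximal arc containing $I$ that consists of spacings of length at most $\lambda$. It has three properties.

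- Its length is at most $\Lambda\lambda<1$, and the spacings bordering it have length at least $H\lambda$.
- It contains no phase of the last selected group, since those phases are at distance at least $\theta_{k+2}$ from all the others considered.
- Any points of $x$ in it lie on one side of $I$. Otherwise $x$ would have a gap of length in $[\lambda,\Lambda\lambda]$.

Let $\tau$ be the earliest time represented in the cluster, and let $U$ be the set of steps whose phases lie in the cluster on the other side of $I$. That side contains no point of $x$. Choose $\iota$ so that $t_{\min U}-\tau-\iota$ is the signed distance along the cluster.

The resulting stretch moves the phases of $U$ away from $I$ by at most $(\mu-1)\Lambda\lambda<H\lambda$. No two of the phases considered cross during this motion, so the edges are preserved. Only $I$ grows, and by a factor of at most $H$. Up to the end of the last selected group, every gap is a union of spacings and so grows by at most that factor. At the end of that group all live clocks have unmoved reset times, so the rest of the path is unchanged. The window is stretchable. ∎

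### A.6 Comparing the Values

**Lemma 12.** *For suitable $K'$ and $D$, we have $F_t\le Dh$ for all $t$.*

*Proof.* **Constants.** Put

$$\beta=\frac{c^\Lambda}{4\,C_1^L\,(\nu+1)^\Lambda}.$$

Since $1/\beta=e^{O(\ell)}$, we can fix $\ell$ with $\beta\,\ell!\ge2\Lambda^2$. Next fix $\mu\ge2$ with $\beta\mu\ge2\Sigma$. Put $D=2/\beta$ and $C_2=\Lambda^2H^N\mu\,\ell!$. Finally, take $K'\ge KDC_2$ large enough for Lemma 11 and for the typicality estimate below.

We argue by induction on $t$. The claim is clear for $t=0$ and at terminal configurations. Let $x$ be nonterminal with $F:=F_t(x)>0$.

**A random window.** Starting from $x_0=x$, choose leaps as follows. At $x_i$, use the action fixed in (5) for $F_{t-i}$. Choose a leap and its times with density $F_{t-i-1}(x_{i+1})/Z_{t-i}(x_i)$, where $x_{i+1}$ is its last configuration. Stop after $L$ leaps or upon termination, which can only occur in $\Gamma$. If $t\le L$, the path terminates because $F_0$ vanishes elsewhere. Let $Q$ be the law of this window.

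Put $\kappa_i=F_{t-i}(x_i)/(C_1Z_{t-i}(x_i))$, which is at most $1$ by (5). The density of the first $i$ leaps is

$$C_1^i\,\kappa_0\cdots\kappa_{i-1}\,F_{t-i}(x_i)/F.\tag{6}$$

**Most windows are typical.** At the start of each leap, with smallest gap $\eta$, (5) and Lemma 9(a) give $1\ge F_{t-i}(x_i)\ge K'\eta^N$. Thus $\eta\le K'^{-1/N}$. Also, by (6) applied at $x_i$, the rest of the window has conditional density at most $C_1^L/(K'\eta^N)$.

For a given edge sequence and $2N$ given later steps, the continuations with $\delta_l\le\sqrt\eta$ at those steps have volume at most $(2\Lambda\sqrt\eta)^{2N}$. The powers of $\eta$ cancel. By a union bound, the window is atypical with probability at most a constant over $K'$, where the constant does not depend on $x$, $t$ or $K'$. We take $K'$ so large that this is at most $1/4$.

By Lemma 11, one of three events has probability at least $1/4$: the window terminates; it does not terminate and is stretchable; or it does not terminate and is compressible.

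**Weights.** Fix an edge sequence $e_1\cdots e_m$ of a window. For $i<m$, let $u_i$ be the product of the $\kappa$'s of the leaps that start at or before $X_i$, and let $u_m=u_{m-1}$. Here a factor is $0$ if its value $F_{t-l}(x_l)$ vanishes or its fixed action differs from that of the edge sequence. This is a weighting.

Write $F_{\rm end}$ for the value $F_{t-l}(x_l)$ at the last configuration. For any measurable set $A$ of windows along these edges, (5) and (6) give

$$\int_Au_mF_{\rm end}\ge C_1^{-L}F\,Q(A),\qquad\int u_i\rho_i\le F/K'.\tag{7}$$

The sets $A$ used below are semialgebraic. Hence so are the sets $A_i$ of their prefixes of length $i$.

In each of the three cases we construct a weighting $u'$, on paths of some length $m'\le\Lambda$, such that

$$c^\Lambda\int u'_{m'}\,h(\text{last configuration})\ge2F/D,\qquad\sum_i\int u'_i\rho'_i\le C_2F/K'.\tag{8}$$

Then (3) gives $h(x)\ge2F/D-KC_2F/K'\ge F/D$, which completes the induction.

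**Termination.** For some terminating edge sequence, the set $A$ of its windows has $Q(A)\ge1/(4(\nu+1)^\Lambda)$. Take $u'=u$. At the last configuration $h=F_{\rm end}=1$, so (8) follows from (7) and $\beta=2/D$.

In the other two cases, the induction hypothesis gives $h\ge F_{\rm end}/D$ at the last configuration.

**Stretching.** There are an edge sequence and a stretch $\Psi$ that work for a set $A$ with $Q(A)\ge1/(4(\nu+1)^\Lambda\Sigma)$. Put

$$u'_i=(u_i\mathbf 1_{A_i})\circ\Psi^{-1}.$$

This is a weighting because $\Psi$ is triangular. The last configuration is unchanged, so the first integral in (7) is multiplied by $\mu$. Each risk integral grows by a factor of at most $\mu H^N$. Now (8) follows from $\beta\mu\ge2\Sigma$.

**Compression.** There are an edge sequence and a pair $(i,i')$ that work for a set $A$ with $Q(A)\ge1/(4(\nu+1)^\Lambda\Lambda^2)$. Index the events of the shorter path by their original indices. Put $u'_l=u_l$ for $l<i$, and

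$$u'_l=\ell!\int u_l\mathbf 1_{A_l}\,dt_i\cdots dt_{i'-1}\qquad(l\ge i').$$

There are at least $\ell$ integration variables, and they increase within an interval of length less than $1$. Their range has volume at most $1/\ell!$. Hence $u'_{i'}\le u_{i-1}$, and $u'$ is a weighting.

By Fubini's theorem, the first integral in (7) is multiplied by $\ell!$. For $l\ge i'$,

$$\int u'_l\rho'_l\le\ell!\,H^N\sum_{p\le l}\int u_l\rho_p\le\ell!\,H^N\sum_{p\le l}\int u_p\rho_p\le\ell!\,H^N\Lambda F/K'.$$

The middle inequality holds because $u_l\le u_p$ and each further delay ranges over an interval of length at most $1$. Now (8) follows from $\beta\,\ell!\ge2\Lambda^2$. ∎

### A.7 Proof of Theorem 3

We have $G_t(r)>0$ for some $t$. By (4) and Lemma 12, $T_wh(r)>0$ for some safe sequence $w$. By (3), $h(r)>0$. Fix $t$ with $h_t(r)>0$.

Define a schedule as follows. As long as the current configuration $X_i$ has $h_{t-i}(X_i)>0$, play a maximizing action and call the step *active*. As soon as this fails, continue with the retreat belonging to the last active step. This schedule does not depend on the rates.

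In every CTMDP of $\Theta_j(E)$, the inequality $P_a\ge cT_a$ and induction on $t$ give

$$\Pr(\Gamma)\ge h_t(r)+K\,\mathbb E\sum_{i\text{ active}}\rho(X_i,a_i).$$

A run whose last active step is $i$ follows the retreat from $(X_i,a_i)$. Summing Lemma 9(c) over $i$ gives $\Pr(B)\le C\,\mathbb E\sum_{i\text{ active}}\rho(X_i,a_i)$. Therefore

$$\Pr(\Gamma)\ge h_t(r)+(K/C)\Pr(B)$$

throughout $\Theta_j(E)$. Here $K$ was arbitrary and $C$ does not depend on it. The margin $h_t(r)$ is positive and block lengths have uniformly geometric tails. Lemma 1 therefore yields a simple schedule with $\Pr(\Gamma)>(K/C)\Pr(B)$ throughout $\Theta_j(E)$. ∎

## B Proofs from Section 5

*Proof of Lemma 4.* (a) Choose simple schedules $\pi_1,\dots,\pi_m$ in turn by Theorem 3, and use $\pi_i$ in every block that starts at $r_i$. Call that block *successful* if it ends in $Z\cup\{r_1,\dots,r_{i-1}\}$. Let $p_i>0$ bound its success probability from below on $\Theta_j(E)$. We require $\pi_i$ to satisfy (1) with

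$$K_i=\frac{m}{\varepsilon\,p_1\cdots p_{i-1}}.$$

Stop when a block ends in $Z\cup B$, and let $\gamma_i$ be the actual success probability at $r_i$. After a success at $r_i$, the run reaches $Z$ without starting another block at $r_i$ with probability at least $p_1\cdots p_{i-1}$. So the expected number of blocks started at $r_i$ is at most $1/(\gamma_ip_1\cdots p_{i-1})$. Each ends in $B$ with probability at most $\gamma_i/K_i$. Thus the process stops almost surely, and it stops in $B$ with probability at most $\varepsilon$.

(b) Extend a listing for as long as possible, and let $W'$ be the set of unlisted anchors. The required domination fails at each of them. Take the largest of the finitely many resulting constants. ∎

*Proof of Lemma 5.* Let $W$ be winning, with distinguished anchor $w$. For the $i$-th visit to $w$, apply Lemma 4(a) with error $\varepsilon2^{-i}$. With probability at least $1-\varepsilon$, all blocks end in $W$ and infinitely many end in $w$. Such runs are accepted.

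Conversely, fix a schedule and a set $W$ that is not winning but whose largest priority is even and attained at $w$. Take $W'$ from Lemma 4(b) with $Z=\{w\}$, and put $\Gamma=\{w\}\cup(W\setminus W')$.

Consider the event that $W$ is exactly the set of anchors at which infinitely many blocks end. On this event, only finitely many blocks lead from $W'$ out of $W$. By Lemma 4(b) and the conditional Borel–Cantelli lemma, almost surely on this event only finitely many lead from $W'$ to $\Gamma$.

But after each sufficiently late visit to $W'$, some block ends in $\Gamma$, and the first such block starts in $W'$. So the event has probability $0$. Hence, on almost every accepted run, the set of recurring anchors is winning. ∎

*Proof of Corollary 6.* Let $V\supseteq\mathsf{Win}(E)$ be the set of anchors from which the optimal probability in $\mathcal M$ is $1$. From all other anchors it is at most $1-\gamma$, for some $\gamma>0$.

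Suppose that $V\setminus\mathsf{Win}(E)$ does not funnel into $\mathsf{Win}(E)$, and take $W'$ and $K$ from Lemma 4(b). Start in $W'$ with a schedule that succeeds with probability at least $1-\varepsilon$. Its first exit from $W'$ leads outside $V$ with probability at most $\varepsilon/\gamma$. Summing Lemma 4(b) over the blocks up to that exit shows that it leads into $V$ with probability at most $K\varepsilon/\gamma$. By Lemma 5, accepted runs almost surely exit $W'$. Hence $1-\varepsilon\le(K+1)\varepsilon/\gamma$, which fails for small $\varepsilon$.

So $V\setminus\mathsf{Win}(E)$ funnels into $\mathsf{Win}(E)$. By Lemmas 4(a) and 5, the optimal probability from $V$ is $1$ in every CTMDP with support $E$. ∎

## C Proofs from Section 6

*Proof of Theorem 8.* Let $q_n(p)$ be the probability that the referee's test rejects $n$ independent coins.

**Irrational $p$.** For infinitely many $n$, the number $p$ is more than $2n^{-1/3}$ away from every fraction with denominator at most $n^{1/8}$. Suppose otherwise, and choose such a fraction $f_n$ within $2n^{-1/3}$ of $p$ for every large $n$. Eventually

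$$|f_n-f_{n+1}|\le4n^{-1/3}<(n+1)^{-1/4}.$$

Distinct fractions with denominators at most $(n+1)^{1/8}$ cannot be this close. So $f_n$ is eventually constant and equal to $p$, a contradiction. By Chebyshev's inequality, $\inf_nq_n(p)=0$.

Choose $n_i$ with $q_{n_i}(p)\le\varepsilon2^{-i}$. Play, report truthfully and follow the referee. After $i-1$ acceptances, commit only if the tape length is $n_i$.

Each round has a fixed positive probability of completing the test with a prescribed length $n$. It suffices that finitely many audit bits are $0$ and that finitely many delays are close enough to $1/(n-\frac12)$. These conditions are independent of the coins. Hence the $i$-th test is almost surely completed, and it rejects with probability at most $\varepsilon2^{-i}$. The formula holds with probability at least $1-\varepsilon$.

**Rational $p$.** Chebyshev's inequality gives $q_n(p)\to1$. Also $q_n(p)>0$ for every $n$, since the all-zero sequence is rejected. So $q=\inf_nq_n(p)>0$.

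Fix any schedule, and condition on *play* and on the history up to the start of a round. The schedule *cheats* in the round if it gives a false report or departs from the referee's table. The round is *bad* if it contains a rejection, such a departure or an audited false report. The first false report is audited with probability $1/2$, so

$$\Pr(\text{cheat})\le2\Pr(\text{bad}).$$

Define an honest copy of the round with the same times, coins and audit bits, but with true reports and correct referee moves. At its event $n$, it uses the schedule's commit bit if the schedule has not cheated earlier, and $0$ otherwise. Without cheating, the round and its copy have the same outcome.

Whether the copy completes its test with length $n$ depends only on the times, the audit bits and the commit bit chosen at event $n$. It is therefore independent of the coins at events $2n,\dots,3n-1$. Consequently $\Pr(\text{copy accepts})\le\Pr(\text{copy rejects})/q$, and

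$$\Pr(\text{accept})\le\frac{\Pr(\text{bad})+\Pr(\text{cheat})}{q}+\Pr(\text{cheat})\le\Big(\frac3q+2\Big)\Pr(\text{bad}).$$

By the conditional Borel–Cantelli lemma, almost every run with infinitely many acceptances has a bad round. So *play* satisfies the formula with probability $0$. The optimum is $1/2$, attained by *settle*.

**No learner converges.** Given a learner, let $\pi_n(p)$ be the probability that its $n$-th output starts with *play*, averaged over the interaction with $\mathcal M_p$. The first $n$ interactions involve at most $n$ coins, so $\pi_n$ is a polynomial.

A schedule that plays with probability $\pi$ has satisfaction probability $(1-\pi)/2$ for rational $p$, and at most $(1+\pi)/2$ for irrational $p$. Convergence in probability for every $p$ would thus make $\pi_n$ converge pointwise to the indicator of the irrationals. That function is nowhere continuous. By Baire's theorem, a pointwise limit of continuous functions on an interval has a point of continuity, a contradiction. ∎
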